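# Precision required for stable inversion and division of power series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first $n$ coefficients of $1/p(x)$ or $f(x)/p(x)$, where $p(x)=1+b_1x+\cdots$ and $f(x)$ are real power series, are usually computed by substitution. We ask how small the unit roundoff $u$ must be for the rounding error to stay below the largest effect of a relative perturbation of size $\epsilon$ in the data. Errors and perturbations are measured in the $1$-norm of the coefficients, we assume $\epsilon\|p\|<1$, and overflow and underflow are excluded. We prove that $u\le 2^{-14}n^{-7}\epsilon^2$ suffices for inversion and that $u\le 2^{-15}n^{-7}\epsilon^3$ suffices for division. For left to right substitution in binary round-to-nearest arithmetic, neither exponent of $\epsilon$ can be lowered, whatever power of $n$ is allowed. Thus, in the worst case, inversion needs twice the precision of the data and division needs three times that precision. The upper bounds come from an inequality that controls the growth of the inverse series by its sensitivity, which is proved using pseudozeros.

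## 1 Introduction

Let $p(x)=1+b_1x+b_2x^2+\cdots$ and $f(x)=f_0+f_1x+\cdots$ be real formal power series. The first $n$ coefficients of $y=f/p$ are given by

$$y_k=f_k-b_ky_0-b_{k-1}y_1-\cdots-b_1y_{k-1},\qquad 0\le k<n. \tag{1.1}$$

The case $f=1$ is inversion, and we write $q=1/p=1+c_1x+c_2x^2+\cdots$. Suppose the data are known to a certain number of digits. How many digits must be carried in (1.1) for rounding to do no more harm than the uncertainty in the data?

To make the question precise, put $\|g\|=\sum_{k<n}|g_k|$ and define the sensitivity

$$\omega(f,p,\epsilon)=\max\left\{\left\|\frac{f+\Delta f}{p+\Delta p}-\frac fp\right\|\ :\ \|\Delta f\|\le\epsilon\|f\|,\ \ \|\Delta p\|\le\epsilon\|p\|\right\}.$$

The perturbations are real power series, and we assume $\epsilon\|p\|<1$ so that $p+\Delta p$ is invertible. The definition is not linearized in $\epsilon$. If $\hat y$ is the computed quotient, we want $\|\hat y-y\|\le\omega(f,p,\epsilon)$. A forward stable algorithm achieves this with a unit roundoff $u$ equal to $\epsilon$ divided by a polynomial in $n$.

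The recurrence (1.1) solves a triangular Toeplitz system with matrix $T$. By the analysis of Wilkinson [13] and Higham [4], $\hat y$ solves a system with a nearby matrix $T+\Delta T$. That does not answer the question, because $T+\Delta T$ need not be Toeplitz and so need not come from a power series. Nor does the condition number of $T$ answer it. For $p=1-2x$ that number is of order $2^n$, while the inversion of $p$ has a condition number of order $n$.

Navarrete and Viswanath [8] compared the rounding errors of inversion with the effect of perturbing the series. They concluded that inversion is stable, and found close agreement in numerical examples. However, the derivation of their Theorem 3.1 (in the arXiv version) treats $\Delta T$ as if it commuted with $T^{-1}$, although only the bound on $|\Delta T|$ is Toeplitz. We shall see that the conclusion fails for some series, and we determine by how much.

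In Section 2, we obtain lower bounds from explicit polynomials. Section 2.2 shows that no condition $u\le n^{-K}\epsilon^\nu$ with $\nu<2$ is sufficient for inversion. Section 2.3 shows that no such condition with $\nu<3$ is sufficient for division. Both arguments concern the errors that round-to-nearest arithmetic actually commits. They use pairs of inputs that (1.1) cannot tell apart but whose exact answers are far apart.

In Section 3, we prove the main result, which is that the exponents $2$ and $3$ are sufficient. If $\epsilon=2^{-t}$ and $\epsilon\|p\|<1$, it is enough to carry

$$2t+7\log_2n+14\ \text{ bits for inversion},\qquad 3t+7\log_2n+15\ \text{ bits for division}.$$

Nothing is assumed about the roots of $p$ or the condition number of $T$.

Earlier bounds are of a different kind. Mezzarobba [6] analyzes rounding errors in linear recurrences by means of generating series, as we do in (2.2) below. Pan and Tsigaridas [9] invert triangular Toeplitz matrices to a prescribed absolute accuracy, with a precision that grows at least linearly in $n$. Structured condition numbers are studied to first order in [3, 10], where Toeplitz perturbations may fill the whole matrix. For digital filters, Jackson [5] bounded roundoff noise from below by coefficient sensitivity. We know of no earlier result showing that a fixed multiple of the precision of the data, plus $O(\log n)$ bits, keeps the error of (1.1) below the sensitivity, apart from the claim in [8].

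The proof uses the pseudozeros of Mosier [7] and of Toh and Trefethen [12], which were first connected with inversion in [8]. The difficulty is that the coefficients of $1/p$ must be estimated at a radius that may lie beyond some roots of $p$. Bounding $T^{-1}$ amounts to bounding the solution of a Bézout identity for $p$ and $x^n$ (see Zarouf [14]), but general estimates for such identities, such as those in [1], have unspecified constants that depend on the degrees. We obtain polynomial constants by building a cutoff function from the Bézout identity for $p^2$ and $x^n$. The use of a smooth cutoff with the Cauchy–Green formula is borrowed from proofs of the corona theorem [2, Chapter VIII]. Differentiating a polynomial identity to exploit its repeated factors is the device behind the Mason–Stothers theorem [11].

## 2 Inversion and division of polynomials

We first fix notation and estimate the sensitivity of a family of polynomials. Two members of that family then give the lower bounds.

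Throughout, $n\ge2$, $b_0=1$, and series are taken modulo $x^n$ unless otherwise stated. For $0<r\le1$, let $\|g\|_r=\sum_{k<n}|g_k|r^k$. These norms are submultiplicative, and $\|g\|_r\le\|g\|\le r^{-n}\|g\|_r$.

The arithmetic is binary with rounding to nearest and with no overflow or underflow. The unit roundoff $u$ is a power of $2$. We use two elementary facts. Distinct floating point numbers of magnitude at least $X$ differ by at least $uX$. If $X$ is a floating point number and $|Y|<u|X|/2$, then $\mathrm{fl}(X+Y)=X$.

Let $\gamma_n=nu/(1-nu)$, where $nu<1$. When a triangular system is solved by substitution in any order, the computed solution is exact for a matrix $T+\Delta T$ with $|\Delta T|\le\gamma_n|T|$ [4, Theorem 8.5]. For power series, this gives

$$p\hat y=f+\rho,\qquad |\rho_k|\le\gamma_n\sum_{j=0}^k|b_j|\,|\hat y_{k-j}|. \tag{2.1}$$

Hence $\hat y-y=q\rho$ and $\|\hat y-y\|_r\le\gamma_n\|p\|\,\|q\|_r\|\hat y\|_r$. If $\gamma_n\|p\|\,\|q\|_r\le1/2$, it follows that

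$$\|\hat y\|_r\le2\|y\|_r,\qquad \|\hat y-y\|_r\le2\gamma_n\|p\|\,\|q\|_r\|y\|_r. \tag{2.2}$$

These bounds also apply to any initial part of the computation, with $n$ reduced accordingly.

### 2.1 A family of polynomials

Consider

$$A=(1-x)^\ell-x^\tau,\qquad B=(1+x)^m-x^\sigma.$$

Let $\alpha,\beta\ge0$ be integers with $n\le(\alpha+1)\tau$ and $n\le(\beta+1)\sigma$. For $i\ge1$, we have

$$A^{-i}=\sum_{a=0}^{\alpha}\binom{a+i-1}{a}\frac{x^{a\tau}}{(1-x)^{\ell(a+i)}}. \tag{2.3}$$

The binomial coefficients add up to $\binom{\alpha+i}{i}\le2^{\alpha+i}$. There is a similar expansion of $B^{-j}$.

On the circle $|z|=1-1/n$, both $|1-z|$ and $|1+z|$ are at least $1/n$, and one of them is at least $1$. We multiply the two expansions and apply Cauchy's estimate on this circle to each term. Since $(1-1/n)^{-k}\le e$ for $k<n$, we get

$$\|A^{-i}B^{-j}\|\le e\,2^{\alpha+\beta+i+j}\,n^{1+\max\{\ell(\alpha+i),\,m(\beta+j)\}}. \tag{2.4}$$

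The exponent contains a maximum and not a sum. This is the mechanism of both examples: under perturbation of the series, the growth associated with $z=1$ does not compound with the growth associated with $z=-1$. A rounding error can compound them, because its size may be set by one and its amplification by the other.

To turn (2.4) into a bound on $\omega$, we use

$$\frac{f+\Delta f}{p+\Delta p}-\frac fp=\sum_{k\ge1}(-\Delta p)^{k-1}q^k(\Delta f-y\Delta p).$$

The sum converges because the constant term of $q\Delta p$ has modulus less than $1$. Therefore

$$\omega(f,p,\epsilon)\le\sum_{k\ge1}\epsilon^k\|p\|^{k-1}\left(\|f\|\,\|q^k\|+\|p\|\,\|q^ky\|\right). \tag{2.5}$$

In the next two subsections, $m$ is fixed and $N$ is a sufficiently large power of $2$. The letter $C$ denotes constants that depend only on $m$, and $X\lesssim Y$ means $X\le CY$.

### 2.2 Inversion with an absorbed coefficient

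Let $m\ge6$ and choose

$$\tau=2N,\quad n=(2m-1)\tau,\quad J=n-N,\quad \eta=N^{-m},\quad u=N^{-(2m-4)}.$$

We invert the two polynomials

$$p=(1-x-x^\tau)(1+x)^m,\qquad p_*=p+\eta x^J,$$

evaluating (1.1) from left to right as in [8]. Their coefficients are floating point numbers and their norms are at most $C$. Let $q_*=1/p_*$.

The polynomial $p$ belongs to the family above, with $\ell=1$, $\alpha=2m-2$, $\sigma=n$, and $\beta=0$. Since $mk\ge2m-2+k$ for $k\ge2$, the bound (2.4) gives

$$\|q\|\lesssim N^{2m},\qquad \|q^k\|\le C^kN^{1+mk}\quad(k\ge2).$$

Because $2J\ge n$, we have $q_*^k=q^k-k\eta x^Jq^{k+1}$, so the same bounds hold for $q_*$. By (2.5),

$$\omega(1,p,\epsilon)+\omega(1,p_*,\epsilon)\lesssim\epsilon N^{2m+1}\qquad\text{if }\epsilon\le N^{-m-1}. \tag{2.6}$$

On the other hand, $q-q_*=\eta x^Jq^2$ and $(1-x-x^\tau)^2q^2=(1+x)^{-2m}$. Hence

$$\|q-q_*\|\ge\frac\eta9\left\|x^J(1+x)^{-2m}\right\|=\frac\eta9\binom{N+2m-1}{2m}\gtrsim N^m. \tag{2.7}$$

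We claim that the error is $\gtrsim N^m$ for at least one of the two inputs. We may assume $\|\hat q-q\|\le N^m$, since otherwise there is nothing to prove. By (2.7), it is then enough to show that the two computations return the same numbers.

The computations agree for $k<J$. Let $J\le k<n$ and suppose that they agree before step $k$. The degree of $p$ is $d=\tau+m<J$, and $b_d=-1$. After the term involving $b_d$, the partial sum in (1.1) is therefore

$$\hat c_{k-d}\ \text{ for }p,\qquad \mathrm{fl}\left(-\eta\hat c_{k-J}+\hat c_{k-d}\right)\ \text{ for }p_*. \tag{2.8}$$

We estimate the two terms using partial fractions. For fixed $a\ge0$ and $i\ge1$, the coefficient of $x^i$ in $(1-x)^{-a-1}(1+x)^{-m}$ is

$$\frac{i^a}{2^ma!}+O\left(i^{a-1}+i^{m-1}\right). \tag{2.9}$$

Modulo $x^N$, we have $q=(1-x)^{-1}(1+x)^{-m}$, and so $\sum_{i<N}|c_i|\lesssim N^m$. Since $\gamma_NN^m\lesssim N^{5-m}$ tends to zero, (2.2) applies to the first $N$ steps with $r=1$. As $k-J<N$, we obtain $|\eta\hat c_{k-J}|\lesssim1$.

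Next, $k-d=(2m-3)\tau+i$ with $N-m\le i<\tau$. In the expansion

$$q=\sum_a x^{a\tau}(1-x)^{-a-1}(1+x)^{-m},$$

the term $a=2m-3$ contributes $\gtrsim N^{2m-3}$ to $c_{k-d}$, by (2.9). The earlier terms contribute $O(N^{2m-4})$ and the later terms contribute nothing. The error in $\hat c_{k-d}$ is at most $N^m$, and therefore

$$\hat c_{k-d}\gtrsim N^{2m-3}=N/u.$$

For large $N$, we thus have $|\eta\hat c_{k-J}|<u|\hat c_{k-d}|/2$, and the two partial sums in (2.8) are equal. The remaining operations of step $k$ are identical. This completes the induction and proves the claim.

Given $K>0$, take $\epsilon=N^{-m-2-K}$. By (2.6), $n^K\omega$ is $O(N^{m-1})$ for both inputs, which is smaller than the error when $N$ is large. Moreover, $u\le n^{-K}\epsilon^\nu$ for large $N$ provided

$$2m-4>K+\nu(m+2+K).$$

If $\nu<2$, this holds for large $m$. We have proved the following theorem.

**Theorem 2.1.** *Let $0<\nu<2$ and $K>0$. For arbitrarily large $n$, there are $\epsilon>0$, a unit roundoff $u\le n^{-K}\epsilon^\nu$, and a polynomial $p$ with floating point coefficients, $p(0)=1$ and $\epsilon\|p\|<1$, such that left to right evaluation of (1.1) with $f=1$ gives*

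$$\|\hat q-q\|>n^K\,\omega(1,p,\epsilon).$$

*The norm $\|p\|$ is bounded in terms of $\nu$ and $K$ alone.*

These examples are well conditioned. The last term of (2.3) gives $\|q\|\ge2^{-m}\|1/A\|\gtrsim N^{2m-1}$, and the same lower bound holds for $q_*$. By (2.6), the relative condition number is $O(n^2)$. Nevertheless, the relative error is $\gtrsim N^{-m}\gtrsim u^{1/2}/n^2$.

### 2.3 Division with a common factor

More digits can be lost when $f$ is close to a factor of $p$. Let $m\ge2$ and choose

$$\ell=m+2,\quad \tau=3(m+1)N,\quad \sigma=3mN,\quad n=m\tau=(m+1)\sigma,$$

so that we may take $\alpha=m-1$ and $\beta=m$. Put

$$J=\sigma+N,\qquad M=m(m+2),\qquad u=N^{-(3m+2)}.$$

The inputs are

$$p=AB,\qquad f=A+\eta x^J,\qquad \eta=iN^{-m-4},\quad i=0,1,\ldots,N^2.$$

All coefficients are floating point numbers, $\|f\|$ and $\|p\|$ are at most $C$, and $f_J=\eta\le N^{-m-2}$. The exact quotient is $y=1/B+\eta x^Jq$.

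Since $\ell(\alpha+k)=M+(m+2)(k-1)$ and $m(\beta+k+1)=M+m(k-1)$, the bound (2.4) gives

$$\|q^k\|+\|q^k/B\|+\eta\|q^{k+1}\|\le C^kN^{1+M+(m+2)(k-1)}\qquad(k\ge1).$$

By (2.5), every one of these inputs satisfies

$$\omega(f,p,\epsilon)\lesssim\epsilon N^{M+1}\qquad\text{if }\epsilon\le N^{-m-3}. \tag{2.10}$$

All terms in the expansion (2.3) of $1/A$ have nonnegative coefficients, and the last term is $x^{(m-1)\tau}(1-x)^{-M}$. Since $n-J-(m-1)\tau=2N$, we have

$$\|x^Jq\|\ge\frac{\|x^J/A\|}{\|B\|}\ge\frac1{\|B\|}\binom{2N+M-1}{M}\gtrsim N^M. \tag{2.11}$$

Thus the exact quotients for two different values of $\eta$ are $\gtrsim N^{M-m-4}$ apart.

We now follow the computation up to step $J$. Modulo $x^{J+1}$,

$$y=(1+x)^{-m}+x^\sigma(1+x)^{-2m}+\eta x^J.$$

Therefore $|y_k|\lesssim N^{2m-1}$ for $k\le J$, and $|y_J|\gtrsim N^{2m-1}$. Applying (2.4) with $J+1$ in place of $n$, $\alpha=0$, and $\beta=1$, we get $\sum_{k\le J}|c_k|\lesssim N^{2m+1}$.

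Since $\gamma_{J+1}N^{2m+1}\lesssim N^{-m}$, the bound (2.2) applies to these steps with $r=1$. It shows that their total error is $\lesssim Nu\cdot N^{2m+1}\cdot N^{2m}=N^m$. As $m<2m-1$, we conclude that

$$|\hat y_k|\lesssim N^{2m-1}\quad(k\le J),\qquad |\hat y_J|\gtrsim N^{2m-1}. \tag{2.12}$$

The values $\hat y_0,\ldots,\hat y_{J-1}$ do not depend on $\eta$. By (2.1) and (2.12),

$$\hat y_J=\eta+\rho_J-\sum_{j=1}^Jb_j\hat y_{J-j},\qquad \eta+|\rho_J|\lesssim uN^{2m}.$$

As $\eta$ varies, $\hat y_J$ therefore stays in an interval of length $\lesssim uN^{2m}$. By (2.12), its distinct values are $\gtrsim uN^{2m-1}$ apart, so it takes only $O(N)$ values.

There are $N^2+1$ choices of $\eta$, and two of them must give the same $\hat y_J$. Since $\eta$ enters no other step, they give the same $\hat y$. By (2.11), the error for one of them is $\gtrsim N^{M-m-4}$.

Given $K>0$, take $\epsilon=N^{-m-6-K}$. By (2.10), $n^K\omega$ is $O(N^{M-m-5})$. Moreover, $u\le n^{-K}\epsilon^\nu$ for large $N$ provided $3m+2>K+\nu(m+6+K)$, which can be arranged whenever $\nu<3$. We have the following theorem.

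**Theorem 2.2.** *Let $0<\nu<3$ and $K>0$, and fix any order of summation in (1.1). For arbitrarily large $n$, there are $\epsilon>0$, a unit roundoff $u\le n^{-K}\epsilon^\nu$, and polynomials $f$ and $p$ with floating point coefficients, $p(0)=1$ and $\epsilon\|p\|<1$, such that*

$$\|\hat y-y\|>n^K\,\omega(f,p,\epsilon).$$

*The norms $\|f\|$ and $\|p\|$ are bounded in terms of $\nu$ and $K$ alone.*

## 3 Error bounds and sufficient precision

We now let $p$ be any real series with constant term $1$. The bound (2.2) leaves us free to choose $r$, and the resulting bound on $\|\hat y-y\|$ is proportional to $r^{-n}\|q\|_r^2$. We shall choose $r$ so that $r^{-n}$ is essentially the sensitivity of $q$, and then show that $\|p\|\,\|q\|_r$ is at most $1/\epsilon$ times a power of $n$.

### 3.1 Perturbation of the constant term

A single parameter of perturbation will be enough. Write $P=\|p\|$, and let $q_w$ be the polynomial of degree less than $n$ that equals $1/(p-w)$ modulo $x^n$. For $0<\delta<1$, define

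$$D=\max_{-\delta\le w\le\delta}\|q_w-q\|. \tag{3.1}$$

We first pass from real to complex $w$. With $v=w/(1-w)$, we have

$$q_w=\sum_{k=0}^{n-1}(1+v)^{k+1}(1-p)^k.$$

Thus $q_w-q$ is a polynomial in $v$ of degree at most $n$. Real $v$ with $|v|\le\delta/2$ correspond to real $w$ with $|w|\le\delta$, so the norm of this polynomial is at most $D$ on that interval.

Bernstein's inequality states that a polynomial $G$ of degree at most $n$ with $|G|\le1$ on $[-1,1]$ satisfies

$$|G(\zeta)|\le\max_\pm\left|\zeta\pm\sqrt{\zeta^2-1}\right|^n\le e^{n|\zeta|}$$

for all complex $\zeta$. It follows from the maximum principle for $\xi^nG((\xi+\xi^{-1})/2)$ on the unit disk, and it extends to vector-valued polynomials by applying linear functionals.

Put $h=\delta/(4n)$. If $w$ is complex and $|w|\le h$, then $|2v/\delta|\le2/(3n)$. Since $e^{2/3}<2$,

$$\|q_w-q\|\le2D\qquad\text{for }|w|\le h. \tag{3.2}$$

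Let $s$ be the derivative of $q_w$ with respect to $w$ at $w=0$. It is the polynomial of degree less than $n$ that equals $q^2$ modulo $x^n$. Cauchy's estimate and the relation $q=ps$ give

$$\|s\|\le\frac{2D}h,\qquad \|q\|\le\frac{2PD}h. \tag{3.3}$$

### 3.2 Pseudozeros and the growth of the inverse series

In this subsection, $p$, $q_w$, and $s$ are polynomials of degree less than $n$, and their products are not reduced modulo $x^n$. Set

$$r=\min\left\{1,(4PD)^{-1/n}\right\},\qquad\text{so that}\qquad 4PD\,r^n\le1. \tag{3.4}$$

If $|p|\ge h/2$ held throughout $|z|\le r$, Cauchy's estimate would give $|c_k|r^k\le2/h$. However, this disk may contain roots of $p$. It does so even for $p=1-2x$ when $\delta$ is small. We shall cut out the pseudozero set $\{|p|\le h/2\}$ using the polynomial

$$\psi=p^2s=1+O(x^n).$$

Two properties of $\psi$ are needed.

The first is that $\psi$ is small at every pseudozero in the disk. Write

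$$(p-w)q_w=1+x^nR_w.$$

Because $wq_w$ has degree less than $n$, the polynomial $x^nR_w$ consists of the terms of $pq_w$ of degree $n$ or more. By (3.2), the moduli of the coefficients of $R_w-R_0$ add up to at most $2PD$. Hence

$$\left|z^n\big(R_w(z)-R_0(z)\big)\right|\le\tfrac12\qquad\text{for }|z|\le r,\ |w|\le h.$$

Fix $z$ with $|z|\le r$ and $|p(z)|\le h/2$, and put $w_0=p(z)$. Then $1+z^nR_{w_0}(z)=0$. For every $|w|\le h$, it follows that

$$\left|(p(z)-w)\,q_w(z)\right|=\left|z^n\big(R_w(z)-R_{w_0}(z)\big)\right|\le1.$$

On the circle $|w|=h$, this gives $|q_w(z)|\le2/h$. The function $q_w(z)$ is analytic in $|w|<1$, so Cauchy's estimate in $w$ gives $|s(z)|\le2/h^2$. We have shown that

$$|z|\le r\ \text{ and }\ |p(z)|\le h/2\quad\Longrightarrow\quad|\psi(z)|\le\tfrac12. \tag{3.5}$$

The second property is that $\psi'$ is divisible by both $p$ and $x^{n-1}$. Indeed,

$$\psi'=p\,(2p's+ps'),$$

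and $\psi'$ vanishes to order at least $n-1$ at the origin. Since $p(0)=1$, the polynomial $2p's+ps'$ is divisible by $x^{n-1}$. By (3.3) and (3.4), the moduli of its coefficients add up to at most

$$3nP\|s\|\le\frac{6nPD}h\le\frac{3n}{2hr^n}.$$

Therefore

$$\left|\frac{\psi'(z)}{p(z)}\right|\le\frac{3n}{2h}\,\frac{|z|^{n-1}}{r^n}\qquad\text{for }|z|\le1. \tag{3.6}$$

Now take a smooth function $\chi:\mathbb C\to[0,1]$ that equals $0$ for $|\zeta|\le1/2$, equals $1$ for $|\zeta|\ge9/10$, and has gradient of length at most $4$. Then $|\partial\chi/\partial\bar\zeta|\le2$. Define

$$F(z)=\frac{\chi(\psi(z))}{p(z)}.$$

The numerator vanishes in a neighborhood of each root of $p$, so $F$ extends by zero to a smooth function. Near the origin, $F=1/p$. By (3.5), we have $|F|\le2/h$ on $|z|\le r$. By the chain rule and (3.6),

$$\left|\frac{\partial F}{\partial\bar z}\right|=\left|\frac{\partial\chi}{\partial\bar\zeta}(\psi)\,\frac{\overline{\psi'}}p\right|\le\frac{3n}h\,\frac{|z|^{n-1}}{r^n}.$$

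We apply Green's theorem to $F(z)/z^{k+1}$ between the circle $|z|=r$ and a small circle about the origin. For $0\le k<n$, the result is

$$c_k=\frac1{2\pi i}\oint_{|z|=r}\frac{F(z)}{z^{k+1}}\,dz-\frac1\pi\iint_{|z|<r}\frac{\partial F}{\partial\bar z}\,\frac{dS}{z^{k+1}},$$

where $dS$ is the element of area. Since $\pi^{-1}\iint_{|z|<r}|z|^{n-k-2}\,dS=2r^{n-k}/(n-k)$, we obtain

$$|c_k|r^k\le\frac2h+\frac{6n}{h(n-k)}\le\frac{8n}h.$$

Substituting $h=\delta/(4n)$ gives the following bound.

**Theorem 3.1.** *Let $p$ be a real power series with $p(0)=1$, and let $0<\delta<1$. If $D$ and $r$ are defined by (3.1) and (3.4), the coefficients of $q=1/p$ satisfy*

$$|c_k|\le\frac{32n^2}{\delta}\,r^{-k}\qquad(0\le k<n).$$

*In particular, $\|q\|_r\le32n^3/\delta$.*

### 3.3 Rounding errors compared with sensitivity

Take $\delta=\epsilon P<1$, and suppose that $128n^4u\le\epsilon$. Since $P\ge1$, we have $\epsilon<1$ and $\gamma_n\le2nu$. Theorem 3.1 gives

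$$\gamma_nP\|q\|_r\le\frac{64n^4u}\epsilon\le\frac12.$$

We may therefore use (2.2), together with $\|y\|_r\le\|f\|\,\|q\|_r$, to get

$$\|\hat y-y\|\le4nuP\,\|f\|\;r^{-n}\|q\|_r^2.$$

If $r<1$, then $r^{-n}=4PD$, and Theorem 3.1 yields

$$r^{-n}\|q\|_r^2\le\frac{2^{12}n^6PD}{\delta^2}.$$

If $r=1$, we bound one factor $\|q\|$ by (3.3) and the other by Theorem 3.1. This gives the smaller bound $2^8n^4PD/\delta^2$. In both cases,

$$\|\hat y-y\|\le\frac{2^{14}n^7u}{\epsilon^2}\,\|f\|\,D. \tag{3.7}$$

For inversion, $\|f\|=1$ and $D\le\omega(1,p,\epsilon)$ by definition.

For division, let $-\delta\le w\le\delta$. Both of the series $(f\pm\epsilon\|f\|)/(p-w)$ lie within $\omega(f,p,\epsilon)$ of $y$. Subtracting one from the other gives $\epsilon\|f\|\,\|q_w\|\le\omega(f,p,\epsilon)$. As this also holds for $w=0$, we have

$$\|f\|\,D\le\frac2\epsilon\,\omega(f,p,\epsilon).$$

Inserting these two estimates in (3.7) proves our main theorem. Each of its conditions on $u$ implies the assumption $128n^4u\le\epsilon$.

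**Theorem 3.2.** *Let $f$ and $p$ have real floating point coefficients, with $p(0)=1$, and let $0<\epsilon<1/\|p\|$. Suppose $n$ coefficients are computed by (1.1), with any order of summation and with no overflow or underflow.*

*(a) If $f=1$ and $u\le2^{-14}n^{-7}\epsilon^2$, then $\|\hat q-q\|\le\omega(1,p,\epsilon)$.*

*(b) If $f$ is arbitrary and $u\le2^{-15}n^{-7}\epsilon^3$, then $\|\hat y-y\|\le\omega(f,p,\epsilon)$.*

By Theorems 2.1 and 2.2, the exponents $2$ and $3$ cannot be lowered. This remains so if $n^{-7}$ is replaced by any other negative power of $n$ and the error is allowed to exceed $\omega$ by a polynomial factor.

The coefficients of power series are often badly scaled, which limits the value of any one norm, as [8] points out. The only property of the arithmetic used in this section is (2.1), and it is invariant under $x\mapsto\lambda x$. Theorem 3.2 therefore holds, for the same computed output, in every norm $\sum_{k<n}|g_k|\lambda^k$ with $\lambda>0$, provided $\omega$ and the condition $\epsilon\|p\|<1$ refer to that norm.

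The perturbations used in part (a) are also of a very special kind. Apart from the scalar factor $1-w$, the series $p-w$ is obtained from $p$ by multiplying every $b_j$ with $j\ge1$ by $1/(1-w)$. This is a coefficient-wise relative perturbation of the type considered in [8]. If $|b_j|\le1$ for all $j$, then $|w|\le n\epsilon$.

## 4 Conclusions

We have determined the worst-case precision at which the normwise rounding error of substitution falls below the sensitivity of a power series problem. Up to terms logarithmic in $n$, twice the precision of the data is enough for inversion and three times that precision is enough for division. No smaller multiples are enough in general. The same statements hold for inverting and solving unit triangular Toeplitz systems, when perturbations are required to be triangular Toeplitz.

The lower bounds are asymptotic and come from specially constructed polynomials. They are consistent with the good accuracy observed in the examples of [8]. We have not tried to optimize the factor $n^7$ in the upper bounds, and the best power of $n$ is unknown to us.
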